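# On the minima of the Bethe free energy and the stability of Loopy Belief Propagation on pairwise networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine for which pairwise interactions the local minima of the Bethe free energy coincide with the stable fixed points of Loopy Belief Propagation (LBP). Suppose that the finite state spaces can be ordered so that all interactions are attractive (totally positive of order two). We prove that a fixed point is then locally stable if and only if it is a local minimum. This holds for every graph, all local fields, every update schedule and any damping, including degenerate points. Conversely, from any set of interactions that admits no such ordering we build a network whose Bethe free energy has a single stationary point. This point is a nondegenerate global minimum, and it is unstable under parallel LBP however strong the damping. The converse applies in particular to the ferromagnetic Potts model with at least three states.

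## 1. Introduction

The Bethe approximation is used both in statistical physics and in machine learning to estimate marginals of large probability distributions. It is defined by a minimization problem, but is usually computed with an iterative algorithm, Loopy Belief Propagation (LBP). The fixed points of LBP are the stationary points of the Bethe free energy [1]. However, LBP is not a descent method. Heskes related stable fixed points to local minima, and observed that a minimum can be unstable [2].

Mooij and Kappen found a case in which the two notions agree. For a binary ferromagnet without local fields, the paramagnetic minimum disappears at exactly the temperature at which the paramagnetic fixed point loses stability [3, Theorem 2].

Watanabe and Fukumizu explained this by a determinant identity, valid for arbitrary finite alphabets [4, 5]. They extended the theorem to binary ferromagnets with fields: when a stable fixed point is followed along a family of models and becomes unstable, the corresponding minimum becomes a saddle point [4, Theorem 6]. That argument concerns the first loss of stability along a branch, and it does not exclude unstable minima elsewhere. In both papers they ask under which conditions a local minimum is a stable fixed point of (damped) LBP.

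Two other results are close to this question. For binary ferromagnets whose fields all have the same sign, Koehler showed that suitably initialized LBP converges to the global minimum [6], building on Dembo and Montanari [7]. For larger alphabets, Galanis, Štefankovič, Vigoda and Yang identified nondegenerate optima with linearly stable fixed points in the homogeneous setting [8]. There the interaction matrix is positive definite, the graph is regular and all messages are equal.

Here we answer the question for pairwise models, in terms of the interactions that a model may use.

- Theorem 1 extends the theorem of Mooij and Kappen to every fixed point of every attractive model on ordered finite alphabets, under every schedule, without a nondegeneracy assumption.
- Theorem 2 shows that, when arbitrary fields are allowed, no larger class of interactions has this property.

The main new step is the construction of a direction of negative curvature at a fixed point that may be arbitrarily far from the onset of instability. We obtain it from an obstacle problem for the linearized messages.

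Section 2 fixes the setting, and section 3 develops the linear theory. The two theorems are stated and discussed in section 4 and proved in the appendices.

## 2. The Bethe free energy and LBP

### 2.1. The model

Let $G=(V,E)$ be a finite connected simple graph. Vertex $i$ has neighbours $N_i$, degree $d_i$, and a variable $x_i\in\{0,\dots,q_i\}$ with $q_i\ge1$. We consider

$$P(x)\propto\prod_{(ij)\in E}\psi_{ij}(x_i,x_j)\prod_{i\in V}\psi_i(x_i)$$

with strictly positive factors, and write $\psi_{ji}(x_j,x_i)=\psi_{ij}(x_i,x_j)$. A pair factor of the form $g(x_i)g'(x_j)$ is absorbed into the local factors and does not count as an edge. Disconnected models can be treated one component at a time.

A pair factor is *attractive* if

$$\psi(a,c)\,\psi(a',c')\ge\psi(a,c')\,\psi(a',c)\qquad\text{whenever }a<a',\ c<c'. \tag{1}$$

The model is attractive if all its pair factors are. No condition is placed on the $\psi_i$. For binary spins, (1) means $J_{ij}\ge0$. Other examples are $e^{Jx_ix_j}$ with $J\geq 0$, and $e^{-W(x_i-x_j)}$ with $W$ convex.

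### 2.2. The Bethe free energy

Let $b=\{b_i,b_{ij}\}$ be probability distributions such that $b_{ij}$ has marginals $b_i$ and $b_j$. The Bethe free energy is

$$F_{Be}(b)=\sum_{(ij)}\sum_{x_i,x_j}b_{ij}\log\frac{b_{ij}}{b_ib_j\psi_{ij}}+\sum_i\sum_{x_i}b_i\log\frac{b_i}{\psi_i}.$$

Every local minimum is strictly positive, and hence stationary. Indeed, if $b_i(a)=0$, reset $x_i$ to $a$ with a small probability $t$. The mutual informations do not increase, and the other terms change by $t\log t+O(t)<0$. If all $b_i$ are positive but $b_{ij}$ has a zero, mixing $b_{ij}$ with $b_ib_j$ lowers $F_{Be}$ in the same way.

### 2.3. The algorithm

The LBP update of the message from $i$ to $j$ is

$$\mu_{ij}^{\rm new}(x_j)\propto\sum_{x_i}\psi_{ij}(x_i,x_j)\psi_i(x_i)\prod_{k\in N_i\setminus j}\mu_{ki}(x_i).$$

A fixed point defines beliefs $b_i\propto\psi_i\prod_k\mu_{ki}$ and $b_{ij}\propto\psi_{ij}b_ib_j/(\mu_{ji}\mu_{ij})$. This is a bijection between normalized fixed points and positive stationary points of $F_{Be}$ [1].

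## 3. Stability analysis for ordered variables

Inequalities and minima of vectors are understood entrywise, and $u<v$ means strict inequality in every entry. We write $\mathbf 1$ for a vector of ones.

### 3.1. LBP in threshold coordinates

Let $s_i$ be the vector of the indicators $s_i(a)$ of the events $\{x_i\ge a\}$, for $1\le a\le q_i$. Put

$$\nu_{ij}(a)=\log\frac{\mu_{ij}(a)}{\mu_{ij}(a-1)},\qquad \theta_i(a)=\log\frac{\psi_i(a)}{\psi_i(a-1)}.$$

The parallel update becomes a bounded real-analytic map $F$, given by

$$F(\nu)_{ij}=f_{ij}\Big(\theta_i+\sum_{k\in N_i\setminus j}\nu_{ki}\Big),\qquad
f_{ij}(h)(a)=\log\frac{\sum_{x_i}\psi_{ij}(x_i,a)e^{h\cdot s_i}}{\sum_{x_i}\psi_{ij}(x_i,a-1)e^{h\cdot s_i}}. \tag{2}$$

With $P_h(x_i\mid a)\propto\psi_{ij}(x_i,a)e^{h\cdot s_i}$, we have

$$\frac{\partial f_{ij}(h)(a)}{\partial h(a')}=P_h(x_i\ge a'\mid a)-P_h(x_i\ge a'\mid a-1). \tag{3}$$

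### 3.2. Schedules and local stability

A *schedule* is a sequence of sets of directed edges in which every directed edge occurs infinitely often. At each step, the messages in the current set are replaced by $\epsilon\nu_{ij}+(1-\epsilon)F(\nu)_{ij}$, where $\epsilon\in[0,1)$ is the damping. Parallel and sequential LBP are special cases.

A fixed point is *locally stable* if all orbits that start sufficiently close to it stay close and converge to it. We write $F'$ for the Jacobian of $F$ at the fixed point and $\rho$ for its spectral radius.

At a fixed point, let $C_i=\operatorname{Cov}_{b_i}(s_i)$ and $C_{ij}=\operatorname{Cov}_{b_{ij}}(s_i,s_j)$, and let $A_{ij}$ be the matrix (3). The conditional mean of $s_i$ given $x_j$ is $A_{ij}^{\top}s_j$ plus a constant, so $A_{ij}=C_j^{-1}C_{ji}$. In the coordinates $y_{ij}=C_j\,\delta\nu_{ij}$, the Jacobian becomes the matrix $B$ defined by

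$$(By)_{ij}=T_{ij}\sum_{k\in N_i\setminus j}y_{ki},\qquad T_{ij}:=C_{ji}C_i^{-1}=A_{ji}^{\top}. \tag{4}$$

### 3.3. The Hessian of the Bethe free energy

The second variation of $F_{Be}$ is

$$\sum_{(ij)}\sum_{x_i,x_j}\frac{\delta b_{ij}^2}{b_{ij}}-\sum_i(d_i-1)\sum_{x_i}\frac{\delta b_i^2}{b_i}.$$

Put $X_i=\sum_{x_i}\delta b_i\,s_i$. Split $\delta b_{ij}/b_{ij}$ orthogonally in $L^2(b_{ij})$ into an affine function of $(s_i,s_j)$ and a remainder. The remainders do not affect the marginals. The Hessian is therefore the direct sum of a positive definite form in the remainders and the form

$$X^{\top}UX=\sum_{(ij)}\begin{pmatrix}X_i\\X_j\end{pmatrix}^{\!\top}\begin{pmatrix}C_i&C_{ij}\\C_{ji}&C_j\end{pmatrix}^{-1}\begin{pmatrix}X_i\\X_j\end{pmatrix}-\sum_i(d_i-1)X_i^{\top}C_i^{-1}X_i. \tag{5}$$

The next lemma holds without attractiveness. Parts (b) and (c) are a form of the results of Watanabe and Fukumizu [4, 5], and the deformation in the proof is theirs.

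**Lemma 1.**

(a) *For each $X$, the equations $y_{ij}=T_{ij}(X_i-y_{ji})$, one for each directed edge, have a unique solution. It satisfies*

$$(UX)_i=C_i^{-1}\Big(X_i-\sum_{k\in N_i}y_{ki}\Big). \tag{6}$$

(b) *The kernels of $U$ and $I-F'$ have the same dimension.*

(c) *If $F'$ has no eigenvalue in $(1,\infty)$, then $U$ is positive semidefinite. If it has none in $[1,\infty)$, then $U$ is positive definite.*

**Proof.** Under the substitution $u_{ij}=C_i^{-1}(X_i-y_{ji})$, the equations become $X_i=C_iu_{ij}+C_{ij}u_{ji}$. On each edge this system has the positive definite block matrix in (5), so the solution is unique. Moreover $(UX)_i=\sum_ju_{ij}-(d_i-1)C_i^{-1}X_i$, which is (6).

By (6), the map $X\mapsto y$ takes $\ker U$ bijectively onto $\ker(I-B)$, with inverse $X_i=\sum_ky_{ki}$. This proves (b).

For (c), replace every $C_{ij}$ by $tC_{ij}$, with $0\le t\le1$. The block matrices stay positive definite and $B$ becomes $tB$. The resulting matrix $U(t)$ is positive definite at $t=0$. By the argument for (b), it is singular only when $1/t$ is an eigenvalue of $B$. □

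### 3.4. Consequences of attractiveness

Now assume (1), so that $\psi_{ij}(x_i,a)/\psi_{ij}(x_i,a-1)$ is nondecreasing in $x_i$. If this ratio is constant, the coordinate $F(\nu)_{ij}(a)$ is constant, and we call it *frozen*.

Otherwise (3) is strictly positive for all $a'$ and all $h$. The reason is that it is a positive multiple of the covariance of two nonconstant nondecreasing functions under a law of full support. Every directed edge has an unfrozen coordinate, since $\psi_{ij}$ is not a product.

Thus $F$ is order preserving, and the zero pattern of its Jacobian does not depend on $\nu$. By (4), each column of $T_{ij}$ is zero or strictly positive, and at least one is positive. In particular, both $F'$ and $B$ are nonnegative matrices.

Let $\varphi_i$ be the diagonal of $C_i$. Explicitly, $\varphi_i(a)=p(1-p)$ with $p=b_i(x_i\ge a)$. This vector will serve as the obstacle.

**Lemma 2.** *The off-diagonal entries of $C_i^{-1}$ are nonpositive, and*

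$$C_i^{-1}\varphi_i>0,\qquad T_{ij}\varphi_i<\varphi_j .$$

**Proof.** Setting $X_i(0)=X_i(q_i+1)=0$, we have

$$X_i^{\top}C_i^{-1}X_i=\sum_{a=0}^{q_i}\frac{(X_i(a)-X_i(a+1))^2}{b_i(a)},$$

which gives the signs of the off-diagonal entries.

Let $(x_i,x_j)$ and $(x_i',x_j')$ be independent samples from $b_{ij}$, and put $r(x_i)=\mathbb E[\operatorname{sgn}(x_i-x_i')\mid x_i]$. This function has mean zero. Let $e$ be any indicator function of the first sample and $e'$ its copy for the second. Exchanging the samples shows that $\mathbb E[\operatorname{sgn}(x_i-x_i')ee']=0$. Hence

$$\operatorname{Cov}(r,e)=\mathbb E\big[\operatorname{sgn}(x_i-x_i')\,e\,(1-e')\big]. \tag{7}$$

For $e=s_i(a)$, the right side is $\varphi_i(a)$. Therefore $C_i^{-1}\varphi_i$ is the vector of increments $r(a)-r(a-1)=b_i(a)+b_i(a-1)>0$.

For $e=s_j(a)$, the left side of (7) is consequently $(T_{ij}\varphi_i)(a)$. The right side is less than $\mathbb E[e(1-e')]=\varphi_j(a)$, because $x_i=x_i'$ has positive probability on the event $e(1-e')=1$. □

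**Lemma 3.** *Suppose that $\rho\ge1$. Then $\rho$ is an algebraically simple eigenvalue of $F'$. If moreover $By=y$ for some nonzero $y\ge0$, then $\rho=1$.*

**Proof.** The *core* of $G$ is what remains after repeatedly deleting leaves. Directed edges outside the core lie on no closed non-backtracking walk. Like the frozen coordinates, they contribute only zero eigenvalues. So $G$ is not a tree.

Nor is the core a cycle. In that case the core block of $B$ would map the vector $y_{ij}=\varphi_j$ to a strictly smaller one, by Lemma 2, and we would have $\rho<1$.

In a connected graph of minimum degree at least two that is not a cycle, any two directed edges are joined by a non-backtracking walk [9]. Hence $F'$ is irreducible on the unfrozen coordinates of the core. The Perron–Frobenius theorem gives the first claim.

Now let $By=y\ge0$ with $y\neq0$. Each $y_{ij}$ is zero or strictly positive. Positivity passes to all non-backtracking successors, and each positive edge has a positive predecessor. Following predecessors shows that $y$ vanishes on the outside edges directed towards the core, and is positive on some core edge. It is then positive on the whole core. Its restriction is a positive eigenvector of the core block with eigenvalue $1$, so $\rho=1$. □

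## 4. Minima and stable fixed points

### 4.1. Attractive interactions

**Theorem 1.** *Let $\nu^*$ be any LBP fixed point of an attractive model, and let $b^*$ be its beliefs.*

(i) *The smallest eigenvalue of the Hessian of $F_{Be}$ at $b^*$ is positive, zero or negative according as $\rho<1$, $\rho=1$ or $\rho>1$.*

(ii) *The following statements are equivalent:*

- *$b^*$ is a local minimum of $F_{Be}$;*
- *$b^*$ is a strict local minimum of $F_{Be}$;*
- *$\nu^*$ is locally stable for some schedule and some damping;*
- *$\nu^*$ is locally stable for every schedule and every damping.*

**Proof.** See Appendix A. □

Theorem 2 of [3] is part (i) for binary spins in zero field at the paramagnetic point. In general, part (i) shows that the two transitions coincide each time they occur, on any branch of fixed points. A branch cannot turn back into a minimum while it remains unstable.

Part (ii) also decides the critical case $\rho=1$, where linearization is inconclusive. It implies that every global minimum of $F_{Be}$ is locally stable, and that neither damping nor a change of schedule alters the set of stable fixed points.

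For binary variables, $U$ has nonpositive off-diagonal entries, which reflects the known submodularity of the Bethe free energy [10, 11]. This property fails for larger alphabets. For example, a strictly attractive edge from a four-state variable $i$ to a binary variable adds a positive rank-one matrix to the tridiagonal matrix $C_i^{-1}$. Our proof uses only the signs of the single-site matrices $C_i^{-1}$.

### 4.2. All other interactions

Fix a finite collection of finite alphabets. Let $\Gamma$ be a finite set of positive matrices, each with rows indexed by one of the alphabets and columns by the same or another one. A *$\Gamma$-model* assigns an alphabet to each vertex, takes its pair factors from $\Gamma$ (up to transposition), and has arbitrary positive local factors. We call $\Gamma$ *orderable* if the alphabets can be totally ordered so that every member of $\Gamma$ satisfies (1).

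**Theorem 2.** *If $\Gamma$ is not orderable, there is a $\Gamma$-model, on a graph consisting of cycles joined at one vertex, with the following properties. Raise all its factors to the power $\beta$.*

(i) *For every $\beta\in(0,1]$, $F_{Be}$ has exactly one stationary point. It is the global minimum and has a positive definite Hessian.*

(ii) *The corresponding fixed point of parallel LBP is locally stable for small $\beta$. At $\beta=1$ it is unstable for every damping $\epsilon\in[0,1)$.*

**Proof.** See Appendix B. □

On cooling such a model, LBP loses stability although the Bethe free energy has no transition. Together the two theorems give a classification.

**Corollary.** *The following are equivalent:*

1. *$\Gamma$ is orderable.*
2. *In every $\Gamma$-model, for every schedule and damping, the local minima of $F_{Be}$ are exactly the locally stable fixed points.*
3. *Every $\Gamma$-model has at least one fixed point that is locally stable under parallel LBP with some damping.*

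**Proof.** Theorem 1 shows that 1 implies 2. Since $F_{Be}$ attains its minimum, 2 implies 3. Theorem 2 shows that 3 implies 1. □

### 4.3. The Potts ferromagnet

Let $\psi(a,c)=e^{K\delta_{ac}}$ with $K>0$ and at least three states. In any ordering, three states $a<a'<a''$ give

$$\psi(a,a')\psi(a',a'')=1<e^K=\psi(a,a'')\psi(a',a'),$$

which violates (1). Theorem 2 therefore applies for every $K>0$. Positive definiteness of the interaction, which suffices in the homogeneous setting of [8], does not suffice on general graphs with local fields.

## 5. Conclusions

Minima of the Bethe free energy and stable LBP fixed points agree, on all graphs and for all fields, exactly when the interactions are attractive for some ordering of the states. In that case the agreement holds for every schedule and at degenerate points. In every other case even a unique, nondegenerate global minimum can be unstable under damped parallel LBP.

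These results concern local stability and do not assert convergence from arbitrary initial messages. They are also limited to pairwise factors. The proof uses the bound $T_{ij}\varphi_i\le\varphi_j$ for one incoming variable at a time, and we do not know whether Theorem 1 holds for log-supermodular factors of higher arity.

## Appendix A: Proof of Theorem 1

### A.1. The sign of the Hessian

If $\rho<1$, then $U$ is positive definite by Lemma 1(c). If $\rho=1$, then $1$ is an eigenvalue of $F'$, so $U$ is positive semidefinite and singular by Lemma 1(b) and (c).

Let $\rho>1$. We construct $X$ with $X^{\top}UX<0$. On the box

$$Q=\{y:\ 0\le y_{ij}\le\varphi_j\text{ for all directed edges }ij\}$$

define, for $\delta>0$,

$$S_i=\sum_{k\in N_i}y_{ki},\qquad X_i=\min(\varphi_i,\ S_i+\delta\mathbf 1),\qquad \Psi(y)_{ij}=T_{ij}(X_i-y_{ji}).$$

Since $y_{ji}\le\varphi_i$ and $y_{ji}\le S_i$, we have $0\le X_i-y_{ji}\le\varphi_i$. By Lemma 2 and $T_{ij}\ge0$, the continuous map $\Psi$ sends $Q$ into itself. Brouwer's theorem provides a fixed point $y$.

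At this fixed point, $X$ touches $\varphi$ in at least one coordinate. Otherwise the vectors $c_{ij}=X_i-y_{ji}\geq 0$ would satisfy

$$c_{ij}=\sum_{k\in N_i\setminus j}T_{ki}c_{ki}+\delta\mathbf 1=:(\tilde Bc)_{ij}+\delta\mathbf 1 .$$

Then $c>0$ and $\tilde Bc<c$, so the nonnegative matrix $\tilde B$ would have spectral radius less than $1$. But $B$ and $\tilde B$ are products of the same two matrices in opposite orders, so that radius is $\rho>1$.

Let $\delta\to0$ along a subsequence for which $y$ converges and the touching coordinate is fixed. In the limit,

$$y\ge0,\qquad y_{ij}=T_{ij}(X_i-y_{ji}),\qquad X_i=\min(\varphi_i,S_i),\qquad X\ne0 .$$

Put $R_i=S_i-X_i\ge0$. If $R=0$, then $By=y$ with $y\ne0$, contradicting Lemma 3. So $R\neq0$.

Wherever $R_i(a)>0$, we have $X_i(a)=\varphi_i(a)$, while $X_i\le\varphi_i$ in all other coordinates. At such a coordinate, Lemma 2 gives

$$(C_i^{-1}X_i)(a)\ge(C_i^{-1}\varphi_i)(a)>0 .$$

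By (6),

$$X^{\top}UX=-\sum_i\sum_aR_i(a)\,(C_i^{-1}X_i)(a)<0 .$$

This proves part (i).

### A.2. Two comparison criteria

We use the standard method of sub- and supersolutions for monotone systems [12], which was applied to binary ferromagnetic LBP in [6]. Call $\nu$ a *subsolution* if $F(\nu)\ge\nu$ and a *supersolution* if $F(\nu)\le\nu$. Every step of every damped schedule is order preserving.

**Stability criterion.** *Suppose that $\nu^*$ is an isolated fixed point, and that arbitrarily close to it there are a subsolution $\nu^-$ and a supersolution $\nu^+$ with $\nu^-<\nu^*<\nu^+$. Then $\nu^*$ is locally stable for every schedule and damping.*

Indeed, one step takes a supersolution $\nu$ to a point $\tilde\nu$ with $F(\tilde\nu)\le F(\nu)\le\tilde\nu\le\nu$. So the orbit of $\nu^+$ decreases, and it stays above $\nu^*$. Its limit is a fixed point, because every edge is updated infinitely often. By isolation the limit is $\nu^*$ when $\nu^+$ is close enough. Likewise the orbit of $\nu^-$ increases to $\nu^*$. Every orbit starting between $\nu^-$ and $\nu^+$ lies between these two orbits.

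**Instability criterion.** *Suppose that arbitrarily close to $\nu^*$ there is a subsolution that exceeds $\nu^*$ in some coordinate, or a supersolution that lies below $\nu^*$ in some coordinate. Then $\nu^*$ is not locally stable for any schedule or damping.*

Indeed, the orbit of a subsolution is nondecreasing, so it cannot converge to $\nu^*$. The other case is symmetric.

It remains to show that one of two alternatives always holds. Either $b^*$ is a strict local minimum and the stability criterion applies, or $b^*$ is not a local minimum and the instability criterion applies.

### A.3. The cases $\rho<1$ and $\rho>1$

If $\rho<1$, then $b^*$ is a strict local minimum by (i), and $\nu^*$ is isolated. With $w=(I-F')^{-1}\mathbf 1>0$, we have

$$F(\nu^*+tw)-(\nu^*+tw)=-t\mathbf 1+O(t^2).$$

So $\nu^\pm=\nu^*\pm tw$ satisfy the stability criterion for small $t>0$.

For $\rho\ge1$, let $v\ge0$ be a nonzero vector with $F'v=\rho v$, and let $Z$ be the set of coordinates on which $v$ vanishes. The entries of $F'$ with row in $Z$ and column outside $Z$ are zero. Because the zero pattern does not depend on $\nu$, the components $F(\nu)_Z$ depend only on $\nu_Z$.

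If $\rho>1$, then $b^*$ is not a local minimum, by (i). The difference $F(\nu^*+tv)-(\nu^*+tv)$ vanishes on $Z$ and equals $t(\rho-1)v+O(t^2)$ elsewhere. So $\nu^*+tv$ is a subsolution for small $t>0$, and the instability criterion applies.

### A.4. The case $\rho=1$

By Lemma 3 the eigenvalue $1$ is simple. Choose a left eigenvector $z\ge0$ with $z\cdot v=1$, and consider the equations

$$\nu-F(\nu)=\tau\mathbf 1,\qquad z\cdot(\nu-\nu^*)=t \tag{8}$$

for $(\nu,\tau)$ near $(\nu^*,0)$. Their linearization is invertible: the equation $(I-F')\xi=\tau\mathbf 1$ forces $\tau=0$ and $\xi\in\mathbb Rv$, and then $z\cdot\xi=0$ forces $\xi=0$.

Hence (8) defines an analytic curve $(\nu(t),\tau(t))$, with $\nu'(0)=v$ and $\tau(0)=\tau'(0)=0$. The fixed points near $\nu^*$ are the points of this curve with $\tau(t)=0$.

*Step 1: $\nu^*$ is isolated.* We use the usual continuation argument for analytic monotone maps. Let $\mathcal S$ be the set of non-isolated fixed points at which the spectral radius is $1$. It is compact. Suppose that it is nonempty, and construct the curve (8) at a point of $\mathcal S$ maximizing $\mathbf 1\cdot\nu$.

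The zeros of $\tau$ accumulate at $0$, so $\tau\equiv0$ and the curve consists of fixed points. Differentiating shows that $1$ is an eigenvalue of the Jacobian at each of them. For small $t$ there is only one eigenvalue near $1$, and the spectral radius is such an eigenvalue. Thus $\nu(t)\in\mathcal S$. Since $\mathbf 1\cdot\nu'(0)>0$, this contradicts maximality.

So $\mathcal S$ is empty. In particular $\nu^*$ is isolated, and $\tau(t)$ has a constant nonzero sign on each side of $t=0$.

*Step 2: the free energy along the curve.* By (2) and (8), $\nu(t)-\tau(t)\mathbf 1$ is a fixed point of the model with fields $\theta_i+\tau(t)(d_i-1)\mathbf 1$. Its beliefs $b(t)$ are therefore stationary for $F_{Be}-\tau(t)\ell$, where

$$\ell(b)=\sum_i(d_i-1)\sum_{x_i}x_i\,b_i(x_i).$$

It follows that

$$\frac{d}{dt}F_{Be}(b(t))=\tau(t)\,\frac{d}{dt}\ell(b(t)). \tag{9}$$

Since $\tau'(0)=0$, the vector $b'(0)$ lies in the kernel of the Hessian, and

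$$\ell(b'(0))=\sum_i(d_i-1)\,\mathbf 1^{\top}C_i\sum_{k\in N_i}v_{ki}>0 .$$

The inequality holds because $C_i$ has positive entries, and $v=F'v\neq0$ requires $v_{ki}\ne0$ for some $k,i$ with $d_i\ge2$.

By Lemma 1, the Hessian is positive semidefinite with a one-dimensional kernel. It is thus positive definite on $\ker\ell$. In a small convex neighbourhood of $b^*$, the function $F_{Be}$ is strictly convex on each level set of $\ell$. The curve $b(t)$ crosses each nearby level set at its minimizer.

By (9), $b^*$ is therefore a strict local minimum if $t\tau(t)>0$ for all small $t\ne0$. Otherwise it is not a local minimum.

*Step 3: the dynamics along the curve.* By (8), $\nu(t)$ is a supersolution when $\tau(t)>0$ and a subsolution when $\tau(t)<0$. Outside $Z$, the entries of $\nu(t)-\nu^*$ have the sign of $t$.

If $Z$ is nonempty, the block $F'_{ZZ}$ has spectral radius less than $1$, because the simple eigenvalue $1$ belongs to the complementary block. The equations (8) on $Z$ then give

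$$\nu(t)_Z-\nu^*_Z=\tau(t)\,(I-F'_{ZZ})^{-1}\mathbf 1+O(\tau(t)^2),$$

so these entries have the sign of $\tau(t)$.

If $t\tau(t)>0$ on both sides of $0$, the stability criterion applies with $\nu^\pm=\nu(\pm t)$ for small $t>0$. If $t\tau(t)<0$ on one side, the points $\nu(t)$ on that side satisfy the instability criterion. These are the same two alternatives as in step 2, which proves part (ii). □

## Appendix B: Proof of Theorem 2

### B.1. A frustrated cycle

The passage through pairs of states and tournaments in this step is borrowed from the theory of conservative valued constraint problems [13, 14].

We may assume that $\Gamma$ is closed under transposition. For $\psi\in\Gamma$, an ordered pair $\pi=(a,a')$ of distinct row states and an ordered pair $\pi'=(c,c')$ of distinct column states, put

$$J_\psi(\pi,\pi')=\frac14\log\frac{\psi(a,c)\psi(a',c')}{\psi(a,c')\psi(a',c)} .$$

This is the Ising coupling obtained by restricting the two variables to these pairs. Reversing either pair changes its sign.

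Give each two-element subset of each alphabet a reference orientation. Form a signed multigraph on these subsets, with loops allowed, that has one edge for each nonzero $J_\psi(\pi,\pi')$. We claim that some closed walk has a negative product of couplings.

Suppose not. Reorient the pairs so that the couplings on a spanning forest are positive. Then all couplings are nonnegative, and the orientations make each alphabet a tournament.

Around a directed cycle of such a tournament, the numbers $J_\psi(\pi,\pi')$ with $\psi$ and $\pi'$ fixed sum to zero. Each of them therefore vanishes. Hence a pair inside a strongly connected component has zero coupling with every pair.

The strongly connected components of a tournament are linearly ordered. Extend this order arbitrarily within each component. Then (1) holds for all $\psi\in\Gamma$, contrary to the assumption.

So there is a closed walk with couplings $J_1,\dots,J_L$ of negative product. Traversing it three times if necessary, we may take $L\ge3$. Put

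$$\chi(\beta)=-\prod_{l=1}^L\tanh(\beta J_l)\in(0,1),$$

and choose $n$ such that $(2n-1)\chi(1)>2^L$.

### B.2. The model with restricted states

Take $n$ cycles of length $L$, each carrying the factors of this walk, and identify their initial vertices to form a centre. Each vertex has a designated pair of states. For the moment let $\psi_i$ vanish outside this pair. On the pair, choose $\psi_i$ to cancel the single-spin terms of the adjacent pair factors. For every $\beta>0$ the result is an Ising model in zero field.

Write Ising messages as half log-ratios. A cavity field $h$ sent from the centre around a cycle returns as the message

$$g(h)=-\tanh^{-1}(\chi\tanh h).$$

At a fixed point, let $H$ be the total field at the centre, and let $\eta,\eta'$ be the two messages arriving from one cycle. Then $\eta=g(H-\eta')$ and $\eta'=g(H-\eta)$. Since $|g'|\le\chi<1$, these equations have a unique solution for given $H$. So all $2n$ incoming messages equal a common value $\eta$, and $\eta=g((2n-1)\eta)$. As $g$ is odd and decreasing, $\eta=0$. The fixed point is unique.

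An eigenvector of the Jacobian with eigenvalue $\lambda\ne0$ is determined by the vector $\xi$ of its $2n$ components entering the centre. The eigenvalue equation is equivalent to

$$\lambda^L\xi=-\chi\,(\mathbf 1\mathbf 1^{\top}-\Pi)\,\xi,$$

where $\Pi$ exchanges the two ends of each cycle. Thus $\lambda^L\in\{-(2n-1)\chi,\ \chi,\ -\chi\}$, and no eigenvalue lies in $[1,\infty)$.

At $\beta=1$, one eigenvalue is

$$\lambda=\big((2n-1)\chi(1)\big)^{1/L}e^{\mathrm i\pi/L},\qquad\text{with}\quad\operatorname{Re}\lambda>2\cos(\pi/L)\ge1 . \tag{10}$$

### B.3. Positive local factors

Now give each excluded state the weight $e^{-M}$. At inverse temperature $\beta$ it has weight $\zeta=e^{-\beta M}$.

The derivatives (3) are $O(\beta)$ uniformly in the fields, because the two conditional laws have likelihood ratio $e^{O(\beta)}$. So there is a $\beta_0\in(0,1)$, independent of $M$, such that $F$ is a contraction for $\beta\le\beta_0$. In that range the fixed point is unique and stable, with $\rho<1$.

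For $\beta\in[\beta_0,1]$, regard $\zeta\in[0,1]$ as a separate parameter. The map $F$ is smooth in $(\nu,\beta,\zeta)$, including at $\zeta=0$, and takes values in a fixed compact set.

At $\zeta=0$ it factors as $\tilde F\circ D$, where the linear map $D$ extracts the half log-ratios on the designated pairs. The composition $D\circ\tilde F$ is the Ising update of B.2. The two maps therefore have corresponding fixed points and the same nonzero Jacobian eigenvalues.

In particular, at $\zeta=0$ the fixed point is unique and $I-F'$ is invertible. By compactness and the implicit function theorem, uniqueness persists for small $\zeta$, uniformly in $\beta\in[\beta_0,1]$. By continuity of the spectrum, so do the absence of eigenvalues in $[1,\infty)$ and, at $\beta=1$, an eigenvalue with real part greater than $1$ as in (10). Choose $M$ so large that $e^{-\beta_0M}$ lies in this range.

For every $\beta\in(0,1]$, the function $F_{Be}$ now has exactly one stationary point. It is the global minimum by section 2.2, and its Hessian is positive definite by Lemma 1(c). At $\beta=1$, the Jacobian of damped parallel LBP has an eigenvalue $\epsilon+(1-\epsilon)\lambda$ with real part greater than $1$. The fixed point is therefore unstable for every $\epsilon\in[0,1)$. □

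## References

[1] Yedidia J S, Freeman W T and Weiss Y 2001 Generalized belief propagation *Advances in Neural Information Processing Systems 13* 689

[2] Heskes T 2003 Stable fixed points of loopy belief propagation are local minima of the Bethe free energy *Advances in Neural Information Processing Systems 15*

[3] Mooij J M and Kappen H J 2005 On the properties of the Bethe approximation and loopy belief propagation on binary networks *J. Stat. Mech.* P11012

[4] Watanabe Y and Fukumizu K 2009 Graph zeta function in the Bethe free energy and loopy belief propagation *Advances in Neural Information Processing Systems 22* (arXiv:1002.3307)

[5] Watanabe Y and Fukumizu K 2011 Loopy belief propagation, Bethe free energy and graph zeta function, arXiv:1103.0605

[6] Koehler F 2019 Fast convergence of belief propagation to global optima: beyond correlation decay *Advances in Neural Information Processing Systems 32* (arXiv:1905.09992)

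[7] Dembo A and Montanari A 2010 Ising models on locally tree-like graphs *Ann. Appl. Probab.* **20** 565

[8] Galanis A, Štefankovič D, Vigoda E and Yang L 2016 Ferromagnetic Potts model: refined #BIS-hardness and related results *SIAM J. Comput.* **45** 2004

[9] Kotani M and Sunada T 2000 Zeta functions of finite graphs *J. Math. Sci. Univ. Tokyo* **7** 7

[10] Korč F, Kolmogorov V and Lampert C H 2012 Approximating marginals using discrete energy minimization *ICML Workshop on Inferning*

[11] Weller A and Jebara T 2013 Bethe bounds and approximating the global optimum *Proc. AISTATS*

[12] Hirsch M W and Smith H 2005 Monotone maps: a review *J. Difference Equ. Appl.* **11** 379

[13] Cohen D A, Cooper M C and Jeavons P G 2008 Generalising submodularity and Horn clauses: tractable optimization problems defined by tournament pair multimorphisms *Theor. Comput. Sci.* **401** 36

[14] Kolmogorov V and Živný S 2013 The complexity of conservative valued CSPs *J. ACM* **60** 10
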